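# A ONE-LIMIT PROOF OF THE KUHN-TUCKER SUFFICIENCY THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangasarian showed in 1965 that a Kuhn-Tucker point is a global constrained minimum when the data are differentiable, the objective is pseudo-convex and the constraints are quasi-convex on a convex set. This note proves that theorem, with its hypotheses unchanged, from the sign of a single difference quotient. The proof uses the definitions directly. It does not separate active from inactive constraints, does not derive complementarity term by term, and does not use the gradient characterization of quasi-convexity.

## 1. Introduction

The notation follows [6]: $E^m$ is Euclidean $m$-space, a prime marks a transpose, $\nabla_x$ is the gradient, and vector inequalities are read componentwise. Fix a convex set $C\subset E^m$.

A differentiable function $\theta$ is *pseudo-convex* on $C$ when, for all $x^1,x^2\in C$,

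$$(x^2-x^1)'\nabla_x\theta(x^1)\geq 0\quad\Longrightarrow\quad\theta(x^2)\geq\theta(x^1).\tag{1.1}$$

A function $h$ is *quasi-convex* on $C$ when, for all $x^1,x^2\in C$ and $0\leq\lambda\leq1$,

$$h\bigl(x^1+\lambda(x^2-x^1)\bigr)\leq\max\{h(x^1),h(x^2)\}.\tag{1.2}$$

This is definition (1.5) of [6], written symmetrically in the two points.

Kuhn and Tucker [4] proved their conditions sufficient for convex programs, and Arrow and Enthoven [1] treated quasi-convex programs under additional assumptions. The main result of Mangasarian's paper [6, Theorem 1] covers a pseudo-convex objective with quasi-convex constraints. Its proof, modeled on [1], examines the constraints one at a time. So does the shortest argument I know that adapts to the full theorem, that of Lasserre [5, Lemma 2.2 and Theorem 2.3]. It is written for a convex objective and uses the convexity of the feasible set in place of convexity of the constraints. Martínez-Legaz [7] extends Lasserre's result to pseudo-convex objectives and nonsmooth constraints.

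Other authors work with the weighted sum of the constraints, but impose a generalized convexity assumption on that sum. Examples are Mond and Weir [8] and Ivanov [3, Theorem 5]. Mangasarian's hypotheses do not imply such an assumption.

The proof below takes the feasible segment from the first approach and the weighted sum from the second. Quasi-convexity can be lost when functions are added, but nonpositivity along a segment cannot, and only nonpositivity is needed. Section 2 gives the proof. Section 3 compares it with the earlier ones.

## 2. The sufficiency theorem

**THEOREM 1** (Mangasarian [6]). *Suppose that $\theta$ and $g=(g_1,\dots,g_n)'$ are differentiable on $E^m$, and that on the convex set $C$ the function $\theta$ is pseudo-convex and each $g_i$ is quasi-convex. Suppose that $x^0\in C$, $y^0\in E^n$ and the function $G(x)=\sum_{i=1}^n y_i^0g_i(x)$ satisfy*

$$\nabla_x\theta(x^0)+\nabla_xG(x^0)=0,\tag{2.1}$$

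$$G(x^0)=0,\tag{2.2}$$

$$g(x^0)\leq0,\tag{2.3}$$

$$y^0\geq0.\tag{2.4}$$

*Then $x^0$ minimizes $\theta$ over $R=\{x\in C\mid g(x)\leq0\}$.*

*Proof.* Take $x\in R$ and put $x^\lambda=x^0+\lambda(x-x^0)$ for $0<\lambda\leq1$. By (1.2) and (2.3) we have $g(x^\lambda)\leq0$, so $G(x^\lambda)\leq0$ by (2.4). Hence, by (2.1) and (2.2),

$$(x-x^0)'\nabla_x\theta(x^0)=-(x-x^0)'\nabla_xG(x^0)=\lim_{\lambda\downarrow0}\frac{-G(x^\lambda)}{\lambda}\geq0,\tag{2.5}$$

and (1.1) gives $\theta(x)\geq\theta(x^0)$. ∎

Conditions (2.1)–(2.4) are exactly conditions (2.14)–(2.17) of [6], and (2.3) places $x^0$ in $R$. The only fact from calculus in the proof is that the directional derivative of a differentiable function is the product of the direction with the gradient.

The function $G$ in Theorem 1 need not be quasi-convex. On $C=E^2$ take

$$\theta(x)=-x_1-x_2,\qquad g_1(x)=x_1,\qquad g_2(x)=x_2+x_2^3.$$

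The objective is linear and each constraint is an increasing function of one coordinate. All the hypotheses therefore hold with $x^0=(0,0)'$ and $y^0=(1,1)'$. Yet $G(x)=x_1+x_2+x_2^3$ vanishes at $(0,0)'$ and $(10,-2)'$ and equals $3$ at their midpoint. Thus the results that assume $G$ quasi-convex or strictly pseudo-convex do not contain Theorem 1.

## 3. Remarks on the proof

**The steps removed.** Starting from (2.1)–(2.4), the arguments of [5] and [6] both reach the inequality $(x-x^0)'\nabla_x\theta(x^0)\geq0$ in three stages.

(a) They use complementarity for each index separately, so that $y_i^0=0$ whenever $g_i(x^0)<0$. This is deduced from (2.2)–(2.4) in [6], and is built into the definition of a Kuhn-Tucker point in [5].

(b) They obtain $(x-x^0)'\nabla_xg_i(x^0)\leq0$ for each active constraint. In [6] this comes from the gradient characterization of quasi-convexity, which is quoted without proof. In [5] it comes from a separate lemma.

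(c) They recombine the active and inactive terms and apply (2.1).

The split in (a) is forced by (b), since the inequality in (b) can fail for an inactive constraint. The inequality $g_i(x^\lambda)\leq0$, on the other hand, holds for every constraint. Summing before passing to the limit therefore makes the split unnecessary. The one limit in (2.5) is of the same kind as the limit that proves (b), so no work has been moved into a cited result. The cases in which all or none of the constraints are active, which receive separate comment in [6], need none here.

**A case without active constraints.** The proof is not merely (a)–(c) in shorter notation, since it still works where those steps cannot be carried out.

Let the constraints $g_t$ be quasi-convex on $C$ and indexed by an arbitrary set $T$. Suppose that the families $g(x)=(g_t(x))_{t\in T}$, $x\in E^m$, lie in a vector space $Y$ of real functions on $T$. Replace (2.4) by the requirement that $y^0$ be a linear functional on $Y$ with $y^0(u)\leq0$ whenever $u\leq0$. Put $G(x)=y^0(g(x))$. In place of differentiability of the $g_t$, assume only that $G$ is differentiable at $x^0$. With the other hypotheses unchanged, the proof of Theorem 1 applies word for word.

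For example, on $C=E^1$ let

$$\theta(x)=x,\qquad g_k(x)=-x-1/k,\quad k=1,2,\dots.$$

Let $Y$ be the space of convergent sequences and let $y^0$ send a sequence to its limit. Then $G(x)=-x$, and (2.1)–(2.3) hold at $x^0=0$. The proof shows that $0$ is optimal, although no constraint is active there and $\nabla_x\theta(0)\neq0$. An argument that discards the inactive constraints would discard all of them.

**Attribution.** Theorem 1 is Mangasarian's, and the ingredients of the proof are classical.

- The comparison $G(x)\leq0=G(x^0)$ for feasible $x$ is the basis of the sufficiency proof for convex programs [4].
- Differentiation along a feasible segment is the device of [5, Lemma 2.2], where it is applied to one constraint at a time.
- Sufficiency under a geometric condition on the feasible set, in Banach spaces, goes back to Guignard [2]. I claim no novelty for the extension just described.
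- Inequality (2.5) says that $\nabla_xG(x^0)$ is normal to $R$ at $x^0$. It can be viewed as an elementary instance of the easy inclusion in the normal cone formula of Rockafellar and Wets [9, Theorem 6.14].

What this note offers is the reduction of the whole proof to (2.5). The earlier proofs are already short, so the saving is small in absolute terms. My step-by-step comparison is with [3], [5] and [6]. I have not seen Theorem 1 proved in this way, but I cannot exclude that so brief an argument has been recorded elsewhere.

## REFERENCES

[1] K. J. Arrow and A. C. Enthoven, *Quasi-concave programming*, Econometrica, 29 (1961), pp. 779–800.

[2] M. Guignard, *Generalized Kuhn-Tucker conditions for mathematical programming problems in a Banach space*, SIAM J. Control, 7 (1969), pp. 232–241.

[3] V. I. Ivanov, *First and second order necessary and sufficient optimality conditions of Fritz John type for vector problems over cones*, arXiv:2405.11593, 2024.

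[4] H. W. Kuhn and A. W. Tucker, *Nonlinear programming*, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, Berkeley, 1951, pp. 481–492.

[5] J. B. Lasserre, *On representations of the feasible set in convex optimization*, Optim. Lett., 4 (2010), pp. 1–5; arXiv:0911.1182.

[6] O. L. Mangasarian, *Pseudo-convex functions*, J. SIAM Control Ser. A, 3 (1965), pp. 281–290.

[7] J. E. Martínez-Legaz, *Optimality conditions for pseudoconvex minimization over convex sets defined by tangentially convex constraints*, Optim. Lett., 9 (2015), pp. 1017–1023.

[8] B. Mond and T. Weir, *Generalized concavity and duality*, in Generalized Concavity in Optimization and Economics, S. Schaible and W. T. Ziemba, eds., Academic Press, New York, 1981, pp. 263–279.

[9] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer, Berlin, 1998.
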